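# Telling Time from a Transmission Tree: Effective Resistance and Sensor Lead Times in SI and SEI Epidemics

Claude

*Autonomous unpublished manuscript*

## Abstract

A transmission tree records who infected whom, but not when. Heuristics for choosing epidemic sensors use depth in this tree as a substitute for infection time. We ask how much timing information the tree really holds. Consider a Markovian SI or SEI epidemic (no recovery) with a common transmission rate on a known connected network. We show that the least mean squared error with which one complete tree reveals an infection time, or the average lead of a fixed sensor set, is an effective resistance, up to factors depending only on the rates and the maximum degree. In the SI model the upper bound is achieved by *harmonic depth*, an unbiased estimate obtained from one Laplacian system. Ordinary depth, in contrast, can select the people who are infected latest.

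The SI results rest on an Ohm's law for transmissions. It also yields an exact formula for the mean lead time of random friends, which can be negative. It further shows that, on every network, the infectors from a past SI outbreak never lag on average in an independent outbreak with the same law. Among delay distributions with a density and a finite mean, only the exponential has this last property for all rates and random seed sets.

## 1 Introduction

If we know who infected whom in an outbreak, can we tell *when* each person was infected? The question arises in sensor design, where one looks for a few people who tend to be infected before the rest of the population.

Christakis and Fowler [2] proposed monitoring the friends of randomly chosen people. Shao et al. [1] found that this gives a substantial lead on one network and almost none on another. They proposed instead to simulate outbreaks, keep the transmission trees (*dendrograms*), and choose the people of smallest average depth. Their heuristics thus discard the clock and try to read it back from the tree. They report good lead times in simulations, but do not ask what the tree determines about time.

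There are reasons to expect the answer to be "little". The tree does not order two people on different branches, and the delays along a branch are random. Depth can also be badly misleading, as we show in Section 5.1. However, the contacts that did *not* transmit carry information too, because neighbors cannot be infected at very different times. Our main result measures the total information, and the answer is electrical. Our contributions are:

1. For SI and SEI epidemics with a common transmission rate, we bound the optimal error of dating from a dendrogram above and below by an effective resistance (Theorem 1). For fixed rates, the bounds match up to constants on every network of bounded degree.
2. For SI epidemics with arbitrary symmetric rates, we give an unbiased estimator that uses only the network, the seeds and the offspring counts. We compute its error exactly (Theorem 2).
3. In the same model, we give exact formulas for the mean lead time of two sensor rules that need no knowledge of the network. Naming a random friend can lag (Theorem 3). Naming one's infector from an independent past outbreak with the same law cannot (Theorem 4).
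4. We show that this last guarantee, over all rates and random seed sets, characterizes exponential delays (Theorem 5).

To our knowledge, the dating problem has not been solved on general contact networks before. The results concern average infection times, as in the MAIT objective of [1]. They do not cover the time of the peak, or epidemics with recovery.

Section 2 gives background, and Section 3 states the problem and the main theorem. Section 4 proves it. Section 5 treats sensors, Section 6 discusses related work, and Section 7 concludes.

## 2 Background

### 2.1 Epidemic Models

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ nodes, degrees $d_v$ and maximum degree $D$. Each edge gives two *arcs* $(u,v)$ and $(v,u)$, and has a rate $\beta_{uv}=\beta_{vu}>0$. The rates are *uniform* if they all equal some $\beta$.

In the SEI model, a nonempty seed set $A$ is infected at time $0$. A node $u$ infected at time $T_u$ is first *exposed*. It becomes *infectious* at time $U_u=T_u+L_u$, where $L_u\sim\mathrm{Exp}(\alpha)$. It then reaches its neighbor $v$ after a delay $\xi_{uv}\sim\mathrm{Exp}(\beta_{uv})$. All these latent periods and delays are independent, and

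$$T_v=\min_{u\sim v}\,(U_u+\xi_{uv})\qquad(v\notin A).$$

Equivalently, $T_v$ is the length of a shortest directed path from $A$ to $v$, when the arc $(u,v)$ has length $L_u+\xi_{uv}$. The SI model is the case $\alpha=\infty$, in which $U_u=T_u$.

The minimizing $u$ is the *infector* $\pi(v)$. We put $\pi(v)=v$ for seeds. The dendrogram $\mathcal T$ consists of the arcs $(\pi(v),v)$ with $v\notin A$. We write

$$N_{uv}=\mathbf 1\{(u,v)\in\mathcal T\},\qquad p_{uv}=\mathbb E N_{uv},\qquad o_u=\sum_{v\sim u}N_{uv},\qquad t_v=\mathbb E T_v .$$

Thus $o_u$ is the offspring count of $u$.

The epidemic is a finite absorbing Markov chain, so the following standard fact applies [3].

**Fact 1.** Let $N_i(t)$ count transitions of distinct types, with intensities $q_i(t)$, and let $H_i$ be bounded and predictable. Then $\sum_i\int_0^\infty H_i\,(dN_i-q_i\,dt)$ has mean zero and second moment $\mathbb E\sum_i\int_0^\infty H_i^2\,dN_i$.

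### 2.2 Electrical Networks

For functions on $V$, put

$$\mathcal E(f,\varphi)=\sum_{\{u,v\}\in E}(f_u-f_v)(\varphi_u-\varphi_v),\qquad \mathcal E(f)=\mathcal E(f,f).$$

Given $a\in\mathbb R^V$, its *potential* is the unique $f$ that vanishes on $A$ and satisfies $\sum_{u\sim v}(f_v-f_u)=a_v$ for $v\notin A$. Summation by parts gives

$$\langle a,\varphi\rangle=\mathcal E(f,\varphi)\quad\text{whenever }\varphi\text{ vanishes on }A. \tag{1}$$

We define $\mathcal R(a)=\mathcal E(f)=\langle a,f\rangle$. For $a=\mathbf 1_v$, this is the effective resistance between $v$ and $A$ when each edge is a unit resistor. In general, it is the variance of $\langle a,\cdot\rangle$ under the Gaussian free field pinned on $A$. See [4] for these notions.

## 3 Problem Formulation

We study linear statistics $\langle a,T\rangle$ of the infection times. The choice $a=\mathbf 1_v$ gives one person's infection time. For a sensor set $S$ of size $k$, the choice $a=\frac1n\mathbf 1-\frac1k\mathbf 1_S$ gives the average lead of $S$ over the population.

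> **Dendrogram Dating**
>
> ***Given:*** The network $G$, the rates, a vector $a$, and the dendrogram $\mathcal T$ of one complete outbreak, without times.
>
> ***Find:*** An estimate $\psi(\mathcal T)$ that minimizes $\mathbb E\,(\langle a,T\rangle-\psi(\mathcal T))^2$.

The minimum is

$$\mathrm{Risk}(a)=\mathbb E\,\mathrm{Var}(\langle a,T\rangle\mid\mathcal T).$$

We take $A$ to be fixed. Since the seeds are the roots of $\mathcal T$, a random seed set can be handled by conditioning on it.

**Theorem 1.** *In the SEI model with uniform rate $\beta$ and $\alpha\in(0,\infty]$, for every $G$, $A$ and $a$,*

$$\frac{\mathcal R(a)}{2200\,D\beta^2}\ \le\ \mathrm{Risk}(a)\ \le\ \Big(\frac3{\beta^2}+\frac{7D}{\alpha^2}\Big)\mathcal R(a).$$

*In the SI model the upper bound improves to $\mathcal R(a)/\beta^2$.*

So, for bounded degrees and fixed rates, the covariance that the dendrogram leaves in the infection times is on average comparable to that of a Gaussian free field.

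For example, take a cube in $\mathbb Z^d$ with one seed, and a node $v$ at distance $r\ge2$ from it. By the standard resistance estimates, the optimal root mean squared error for $T_v$ is of order $\sqrt{\log r}$ when $d=2$, and of order $1$ when $d\ge3$. On a path it is of order $\sqrt r$.

## 4 Proposed Approach

We first treat the SI model, where there is an exact identity. We then add the latent period, and finally prove the lower bound.

### 4.1 Ohm's Law and Harmonic Depth

**Lemma 1 (Ohm's law).** *In the SI model with arbitrary symmetric rates, the variables*

$$M_{uv}=N_{uv}-\beta_{uv}(T_v-T_u)^+$$

*have mean zero, are uncorrelated, and satisfy $\mathbb E M_{uv}^2=p_{uv}$. Consequently, on every edge,*

$$p_{uv}-p_{vu}=\beta_{uv}\,(t_v-t_u). \tag{2}$$

*Proof.* Transmission along $(u,v)$ has intensity $\beta_{uv}$ while $u$ is infected and $v$ is susceptible. This state lasts for a time $(T_v-T_u)^+$. Fact 1 with constant weights gives the first claim. Subtracting $\mathbb EM_{vu}=0$ from $\mathbb EM_{uv}=0$ gives (2). ∎

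Thus mean infection time is a voltage, and net transmission probability is the corresponding current. The net current into a non-seed node $v$ is $1-\mathbb E o_v$. This suggests the **harmonic depth** estimator:

1. Count the offspring $o_v$ of each node in the dendrogram.
2. Set $h_v=0$ for $v\in A$.
3. Solve $\sum_{u\sim v}\beta_{uv}(h_v-h_u)=1-o_v$ for $v\notin A$.

This is a single Laplacian system. If $G$ is a tree with one seed and unit rates, then $h$ is the ordinary depth.

**Theorem 2.** *Consider the SI model with arbitrary symmetric rates. Let $f$ vanish on $A$ and solve $\sum_{u\sim v}\beta_{uv}(f_v-f_u)=a_v$ off $A$. Then $\mathbb E\langle a,h-T\rangle=0$ and*

$$\mathbb E\langle a,h-T\rangle^2=\sum_{\{u,v\}\in E}(p_{uv}+p_{vu})(f_u-f_v)^2 .$$

*For uniform rates this is at most $\mathcal R(a)/\beta^2$.*

*Proof.* The functions $f$, $h$ and $T$ all vanish on $A$. Summing by parts twice gives

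$$\langle a,h\rangle=\sum_{v\notin A}f_v(1-o_v)=\sum_{(u,v)}(f_v-f_u)N_{uv}.$$

Summing by parts once gives

$$\langle a,T\rangle=\sum_{\{u,v\}\in E}\beta_{uv}(f_v-f_u)(T_v-T_u)=\sum_{(u,v)}(f_v-f_u)\,\beta_{uv}(T_v-T_u)^+ .$$

The difference is $\sum_{(u,v)}(f_v-f_u)M_{uv}$, and Lemma 1 gives its mean and variance. For uniform rates, $\beta f$ is the potential of $a$, and $p_{uv}+p_{vu}\le1$. ∎

### 4.2 Adding a Latent Period

We now assume uniform rates and $\alpha<\infty$. Let $f$ be the potential of $a$, and put $\theta_{uv}=f_v-f_u$ and $\mathcal R=\mathcal R(a)$. Then $\sum_{(u,v)}\theta_{uv}^2=2\mathcal R$.

The martingale argument now needs one quantity that the dendrogram does not show, namely

$$B=\sum_{(u,v)}\theta_{uv}\,\mathbf 1\{U_u<T_v\}.$$

We bound its conditional variance by a Brascamp–Lieb type argument [5]. The tool is Prékopa's theorem [6]: integrating a log-concave function over some of its variables gives a log-concave function.

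**Lemma 2.** $\ \mathbb E\,\mathrm{Var}(B\mid\mathcal T)\le(\alpha/\beta+D)\,\mathcal R$.

*Proof.* Put $Z_{uv}=T_v-U_u$. For $v\notin A$ we first note that

$$\mathbb P(|Z_{uv}|\le y)\le(\alpha+\beta D)\,y. \tag{3}$$

Indeed, after the stopping time $U_u$, the node $v$ is infected at rate at most $\beta D$. After the stopping time $T_v$, the node $u$ becomes infectious at rate at most $\alpha$. Also $Z_{uv}\neq0$ almost surely.

Define

$$Q(\lambda)=\sum_{(u,v):\,v\notin A}\big(|\lambda\theta_{uv}|-|Z_{uv}|\big)^+ .$$

Integrating (3) gives

$$\mathbb EQ(\lambda)\le(\alpha+\beta D)\,\lambda^2\mathcal R. \tag{4}$$

Fix a dendrogram $\tau$ of positive probability, and write $\mathbb E_\tau$ for expectation given $\mathcal T=\tau$. The conditional density of $((T_v)_{v\notin A},(U_u)_{u\in V})$ is proportional to

$$\exp\Big(-\alpha\sum_u(U_u-T_u)-\beta\sum_{(u,v)}Z_{uv}^+\Big)$$

on the convex set where $T_u<U_u$ for all $u$ and $Z_{uv}>0$ for all $(u,v)\in\tau$. Here an arc of $\tau$ contributes the density of $\xi_{uv}$ at $Z_{uv}$, and every other arc contributes $\mathbb P(\xi_{uv}>z)$ at $z=Z_{uv}$.

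Let $P$ be the set of arcs $(u,v)\notin\tau$ with $v\notin A$. Put

$$W(\lambda)=\beta\sum_{(u,v)\in P}\big[(Z_{uv}+\lambda\theta_{uv})^+-Z_{uv}^+\big].$$

The density multiplied by $e^{-W(\lambda)}$ is jointly log-concave in $(T,U,\lambda)$. By Prékopa's theorem, $\Phi(\lambda)=\log\mathbb E_\tau e^{-W(\lambda)}$ is concave. As $\Phi(0)=0$, we get $\Phi(\lambda)+\Phi(-\lambda)\le0$.

Let $B'=\sum_{P}\theta_{uv}\mathbf 1\{Z_{uv}>0\}$. Given $\tau$, it differs from $B$ by a constant. Write $W(\lambda)=\beta(\lambda B'+r(\lambda))$. Convexity of $z\mapsto z^+$ gives $r\ge0$. The identity $(z+c)^++(z-c)^+-2z^+=(|c|-|z|)^+$ gives

$$r(\lambda)+r(-\lambda)\le Q(\lambda).$$

Let $\lambda\to0$, allowing implicit constants to depend on everything except $\lambda$. Both $W$ and $r$ are deterministically $O(|\lambda|)$, and $\mathbb E_\tau r=O(\lambda^2)$ by (4). Therefore

$$\begin{aligned}\Phi(\lambda)&=-\mathbb E_\tau W+\tfrac12\mathrm{Var}_\tau W+O(|\lambda|^3)\\&=-\beta\lambda\,\mathbb E_\tau B'-\beta\,\mathbb E_\tau r(\lambda)+\tfrac12\beta^2\lambda^2\,\mathrm{Var}_\tau B+O(|\lambda|^3).\end{aligned}$$

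Adding the expansions at $\lambda$ and $-\lambda$ gives

$$\beta\lambda^2\,\mathrm{Var}_\tau B\le\mathbb E_\tau Q(\lambda)+O(|\lambda|^3).$$

Average over the finitely many $\tau$, apply (4), divide by $\beta\lambda^2$, and let $\lambda\to0$. ∎

*Proof of the upper bounds in Theorem 1.* The SI case is Theorem 2, so let $\alpha<\infty$. By (1),

$$\langle a,T\rangle=\sum_{(u,v)}\theta_{uv}(T_v-T_u)^+ .$$

Split $(T_v-T_u)^+$ into two parts: the time during which $v$ is susceptible and $u$ is infectious, and the time during which $v$ is susceptible and $u$ is exposed. The first part, multiplied by $\beta$, is the compensator of $N_{uv}$. The second, multiplied by $\alpha$, is the compensator of $\mathbf 1\{U_u<T_v\}$. Hence

$$\langle a,T\rangle=\frac1\beta\sum_{(u,v)}\theta_{uv}N_{uv}+\frac B\alpha-M,$$

where $M$ is a sum of integrals as in Fact 1. In $M$, transmission along $(u,v)$ has weight $\theta_{uv}/\beta$. The transition of $u$ from exposed to infectious at time $t$ has weight $\alpha^{-1}\sum_{v\sim u}\theta_{uv}\mathbf 1\{T_v\ge t\}$. Each transition occurs at most once, and $N_{uv}+N_{vu}\le1$. So

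$$\mathbb EM^2\le\frac{\mathcal R}{\beta^2}+\frac1{\alpha^2}\sum_u\Big(\sum_{v\sim u}|\theta_{uv}|\Big)^2\le\Big(\frac1{\beta^2}+\frac{2D}{\alpha^2}\Big)\mathcal R .$$

Take $\psi=\beta^{-1}\sum\theta_{uv}N_{uv}+\alpha^{-1}\mathbb E[B\mid\mathcal T]$. By Lemma 2, its mean squared error is at most

$$2\,\mathbb EM^2+\frac2{\alpha^2}\,\mathbb E\,\mathrm{Var}(B\mid\mathcal T)\le\Big(\frac2{\beta^2}+\frac2{\alpha\beta}+\frac{6D}{\alpha^2}\Big)\mathcal R .$$

Finally, $2/(\alpha\beta)\le\alpha^{-2}+\beta^{-2}$ and $D\ge1$. ∎

### 4.3 No Estimator Does Better

Let $X$ be a function on $V$ that vanishes on $A$. Adding $X_v-X_u$ to every delay $\xi_{uv}$ lengthens every path from $A$ to $v$ by exactly $X_v$. So it moves the infection times by $X$ and leaves the dendrogram unchanged, provided that the delays stay positive.

We turn this into a Cramér–Rao bound, in the style of Mermin and Wagner [7]. The obstacle is that the exponential density jumps at $0$. To remove the jump, we freeze a sparse random set of edges that tend to have short delays.

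*Proof of the lower bound in Theorem 1.* Rescale time so that $\beta=1$. Let $f$ be the potential of $a$, and assume $\mathcal R=\mathcal R(a)>0$.

**Step 1: freezing edges.** Put $\kappa=60D$. Independently mark each arc with probability $1-(1-e^{-\kappa\xi_{uv}})^2$. An arc is then marked with probability

$$\varepsilon=1-\frac{2\kappa^2}{(\kappa+1)(2\kappa+1)}\le\frac3{2\kappa}.$$

Given that it is unmarked, its delay has density

$$g(x)=\frac{e^{-x}(1-e^{-\kappa x})^2}{1-\varepsilon}\qquad(x>0).$$

This density vanishes at $0$. Direct integration gives its Fisher information:

$$I=\int_0^\infty\frac{g'^2}{g}=\frac{4}{1-\varepsilon}\cdot\frac{\kappa^2}{2(\kappa+1)}=2\kappa+1\le121D .$$

Call an edge *frozen* if at least one of its arcs is marked. Edges are frozen independently, each with probability $q\le2\varepsilon\le1/(20D)$.

**Step 2: choosing the shift.** In each connected component of the graph of frozen edges, including isolated nodes, choose a representative by a fixed rule. Choose a seed whenever the component contains one. Let $X_v$ be the value of $f$ at the representative of $v$. Then $X$ depends only on the marks, vanishes on $A$, and is constant across frozen edges.

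Write $\nabla_ef$ for the difference of $f$ across the edge $e$. Each $v$ is joined to its representative by a frozen self-avoiding path. By Cauchy–Schwarz,

$$\mathbb E(X_v-f_v)^2\le\sum_{\gamma}q^{|\gamma|}\,|\gamma|\sum_{e\in\gamma}(\nabla_ef)^2,$$

where $\gamma$ ranges over the self-avoiding paths starting at $v$. A given edge lies on at most $2\ell D^{\ell-1}$ oriented paths of length $\ell$. Also $\mathcal E(\varphi)\le2D\sum_v\varphi_v^2$ for every $\varphi$. Hence

$$\mathbb E\,\mathcal E(X-f)\le4\mathcal R\sum_{\ell\ge1}\ell^2\,20^{-\ell}\le\frac{\mathcal R}4 .$$

By (1), Cauchy–Schwarz and the triangle inequality,

$$\mathbb E\langle a,X\rangle=\mathbb E\,\mathcal E(f,X)\ge\frac{\mathcal R}2,\qquad \mathbb E\,\mathcal E(X)\le\frac{9\mathcal R}4. \tag{5}$$

**Step 3: integration by parts.** Let $\psi$ be any estimator, and put $Y=\langle a,T\rangle-\psi(\mathcal T)$. Let $\mathcal F$ be generated by the marks, the latent periods, and the delays on frozen edges. Given $\mathcal F$, the delays on the other arcs are independent with density $g$. Call their joint density $\rho$.

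Put $w_{uv}=X_v-X_u$, which is zero on frozen edges, and define

$$\Gamma=-\frac{\partial_w\rho}{\rho}=-\sum_{(u,v)\text{ not frozen}}w_{uv}\,\frac{g'}{g}(\xi_{uv}).$$

Since $\int g'=0$, the summands are conditionally independent and centered. Thus $\mathbb E[\Gamma^2\mid\mathcal F]=2I\,\mathcal E(X)$.

Suppose that $w\ne0$. It has entries of both signs, so a line in direction $w$ meets the positive orthant in a bounded interval, if at all. The density $\rho$ vanishes at both ends of this interval. Along the interval, the set of shortest paths to each node is constant. Breaking ties, which have probability zero, by a fixed rule, we see that $\mathcal T$ is constant and $Y$ is affine with slope $\langle a,X\rangle$.

Integrating by parts along these lines gives

$$\mathbb E[Y\Gamma\mid\mathcal F]=\langle a,X\rangle .$$

Fubini's theorem applies because $Y$ and $\Gamma$ are square integrable. If $w=0$, then $X=0$ and the identity is trivial.

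Cauchy–Schwarz and (5) now give

$$\mathbb EY^2\ge\frac{(\mathbb E\langle a,X\rangle)^2}{2I\,\mathbb E\,\mathcal E(X)}\ge\frac{\mathcal R}{18I}\ge\frac{\mathcal R}{2200D}.\qquad ∎$$

**Sharpness in the SI model.** If $G$ is a tree with one seed, then $\mathcal T$ and $h$ are deterministic. Theorem 2 then gives $\mathrm{Risk}(a)=\mathcal R(a)/\beta^2$.

Now take the complete graph with one seed, and $a=\mathbf 1_u-\mathbf 1_v$ for two non-seeds. The potential is $a/n$, and $\mathcal R(a)=2/n$. By symmetry, $u$ and $v$ each have expected dendrogram degree at most $2$. Theorem 2 gives

$$\mathrm{Risk}(a)\le\frac6{\beta^2n^2}\le\frac{3\,\mathcal R(a)}{D\beta^2}.$$

So the upper bound is attained, and the factor $1/D$ in the lower bound has the right order.

## 5 Results for Social Network Sensors

This section answers five questions:

1. Can ordinary depth choose the wrong sensors? (Section 5.1)
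2. How accurately does one dendrogram give a lead time? (Section 5.2)
3. When do friends lead? (Section 5.3)
4. Is there a local rule that never lags? (Section 5.4)
5. Does that rule work for other delay distributions? (Section 5.5)

Except in Section 5.5, the model is SI. The seed set may be random, independently of the delays. Then $t_v$ and $p_{uv}$ include an average over seeds, and (2) still holds.

### 5.1 Can the shallowest people be infected last?

The transmission tree heuristic of [1] ranks people by mean depth. We take its optional cutoff $\epsilon_0$ to be zero. When everyone has a single infector, as here, the dominator tree of a dendrogram is the dendrogram itself. So the dominator heuristic gives the same ranking.

**Proposition 1.** *There are networks with uniform rate $\beta$ and one uniformly random seed, and sensor budgets, such that the average infection time of the sensors chosen by mean depth tends to $1/\beta$, while that of the whole population tends to $0$.*

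*Proof.* Take two copies of $K_m$ sharing one node $z$, and attach $j=\lceil\sqrt m\,\rceil$ leaves to $z$. Then $n=2m-1+j$. Let the budget be $j+1$.

Inside a clique, each new case has a uniformly random infector among the earlier cases. Let $H_i$ be the harmonic numbers. Measured from the point of entry, any other node of the clique has mean depth and mean delay

$$\delta_m=\frac1{m-1}\sum_{i=1}^{m-1}H_i\to\infty,\qquad \frac{\eta_m}{\beta}=\frac{H_{m-1}}{\beta(m-1)}\to0,$$

respectively (compare [8]).

Depths and delays add at $z$. Averaging over the seed, the mean depth of a leaf exceeds that of $z$ by $1-2/n$. The mean depth of any other node exceeds that of $z$ by $\delta_m(n-m)/n\to\infty$. So for large $m$ the heuristic selects $z$ and the $j$ leaves.

On the other hand, $t_z=(2(m-1)\eta_m+j)/(\beta n)\to0$. The other clique nodes have $t_v=t_z+\eta_m(n-m)/(\beta n)\to0$. The leaves have $t_v=t_z+(1-2/n)/\beta\to1/\beta$. Since $j\to\infty$ and $j/n\to0$, the claim follows. ∎

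Harmonic depth has no such defect. Since $\mathbb Eh=t$, its average over independent dendrograms converges to $t$. Choosing the $k$ smallest averages therefore eventually gives a set of least average infection time.

### 5.2 How accurately does one dendrogram give a lead time?

Let the rates be uniform, and fix a sensor set $S$ of size $k$ in advance. Take $a=\frac1n\mathbf 1-\frac1k\mathbf 1_S$, and let $\lambda_2$ be the spectral gap of the graph Laplacian.

Since $a$ sums to zero, its potential $f$ satisfies $\mathcal R(a)=\langle a,f\rangle\le\|a\|\sqrt{\mathcal E(f)/\lambda_2}$. Hence $\mathcal R(a)\le1/(k\lambda_2)$. By Theorem 2, the offspring counts of one outbreak give the average lead of $S$ *in that same outbreak* with root mean squared error at most

$$\frac1{\beta\sqrt{k\lambda_2}}.$$

### 5.3 When do friends lead?

Let $\nu$ be a uniformly random person, who names a sensor $\sigma$. Suppose that $(\nu,\sigma)$ is independent of the outbreak to be monitored. The *mean lead time* of the naming rule is then $\mathbb E[t_\nu-t_\sigma]$.

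Put $s_v=\sum_{u\sim v}\beta_{uv}$. In the *friend rule*, $v$ names its neighbor $u$ with probability $\beta_{uv}/s_v$. For uniform rates this is a uniformly random friend, and $s_v=\beta d_v$.

**Theorem 3.** *In the SI model, the mean lead time of the friend rule is*

$$\mathbb E\Big[\frac1{s_\nu}-\frac1{s_{\pi(\nu)}}\Big].$$

*It can be negative, even with uniform rates and one uniformly random seed.*

*Proof.* By (2), the mean lead time equals

$$\frac1n\sum_v\frac1{s_v}\sum_{u\sim v}(p_{uv}-p_{vu})=\frac1n\sum_{(u,v)}p_{uv}\Big(\frac1{s_v}-\frac1{s_u}\Big),$$

which is the stated expectation.

For the second claim, let $b_v$ be the degree of $v$ in the undirected dendrogram. Then $\sum_u(N_{uv}-N_{vu})\le2-b_v$. So the lead is at most $(\beta n)^{-1}\,\mathbb E\sum_v(2-b_v)/d_v$.

Take a tree with $\ell$ leaves and $\ell-2$ nodes of degree $3$. Identify each leaf with one node of its own copy of $K_{12}$, so that $n=13\ell-2$. The edges of the tree are bridges, so each node of degree $3$ contributes $-1/3$ to the sum.

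In each clique $\sum_v(2-b_v)=1$. If $x$ is its attachment node, the clique contributes $\frac1{11}+\frac{b_x-2}{132}\le\frac16$. The lead is therefore at most $-(\ell-4)/(6\beta n)$, which tends to $-1/(78\beta)$. ∎

Friends thus lead exactly when, on this reciprocal scale, transmission runs from better connected to less connected people. For uniform rates, the lead is at most $\beta^{-1}\mathbb E[1/d_\nu]$. A lead comparable to $1/\beta$ therefore requires many people of small degree. This agrees qualitatively with the contrast that Shao et al. observed, in their SEIR model, between the sparse Oregon network and the much denser Miami network.

### 5.4 Is there a local rule that never lags?

In the *infector rule*, each person names whoever infected them in a past outbreak, and seeds name themselves. The past outbreak is independent of the one to be monitored and has the same law. The rule needs no network, no rates and no timestamps.

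**Theorem 4.** *In the SI model, for every network, all symmetric rates and every seed distribution, the mean lead time of the infector rule is*

$$\frac1n\sum_{\{u,v\}\in E}\beta_{uv}\,(t_u-t_v)^2\ \ge\ 0 .$$

*It vanishes only if $t$ is constant, in which case every naming rule has mean lead time zero.*

*Proof.* By independence of the two outbreaks, the mean lead time is

$$\frac1n\sum_{(u,v)}p_{uv}(t_v-t_u)=\frac1n\sum_{\{u,v\}\in E}(p_{uv}-p_{vu})(t_v-t_u). \tag{6}$$

Now apply (2). The last claim holds because $G$ is connected. ∎

### 5.5 Does the rule work for other delay distributions?

Theorem 4 may look automatic, since an infector precedes the person it infects. But that happened in a different outbreak, and the theorem depends on the delays being memoryless.

Suppose that there is no latent period and that $\xi_{uv}=\omega_{uv}/\beta_{uv}$, where the $\omega_{uv}$ are independent copies of a positive random variable $\omega$. Assume that $\omega$ has a density and a finite mean $\mu$. Formula (6) remains valid.

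**Theorem 5.** *The infector rule has nonnegative mean lead time for all networks, symmetric rates and distributions of the seed set if and only if $\omega$ is exponential.*

*Proof.* Sufficiency is Theorem 4. For necessity, take the path $w-v-u$ with $\beta_{uv}=1$ and $\beta_{wv}=1/c$. Let $\omega'$ be an independent copy of $\omega$, and put

$$P_c=\mathbb P(\omega<c\omega'),\qquad m_c=\mathbb E\min(\omega,c\omega').$$

Seed the sets $\{w,u\}$, $\{w,v\}$ and $\{u,v\}$ with probabilities proportional to $1$, $y$ and $m_c/(c\mu)$. Let $C$ be the sum of these three weights. Then

$$t_v=t_w=\frac{m_c}C,\qquad t_u=\frac{y\mu}C,\qquad p_{uv}=\frac{P_c}C,\qquad p_{vu}=\frac yC .$$

By (6), the mean lead time is

$$\frac{(P_c-y)(m_c-y\mu)}{3C^2}. \tag{7}$$

This is negative for some $y>0$ unless $P_c=m_c/\mu$. So that equality must hold for every $c>0$.

Let $\omega^*$ be independent of $\omega'$, with density $\mathbb P(\omega>x)/\mu$. Then $m_c/\mu=\mathbb P(\omega^*<c\omega')$. Hence $\omega/\omega'$ and $\omega^*/\omega'$ have the same law. If $\chi$ and $\chi^*$ are the characteristic functions of $\log\omega$ and $\log\omega^*$, this says that $\chi\bar\chi=\chi^*\bar\chi$.

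The function $\zeta\mapsto\mathbb E\,\omega^\zeta$ is continuous on $0\le\operatorname{Re}\zeta\le1$, analytic inside, and not identically zero. By the reflection principle, it vanishes on no interval of the imaginary axis. So $\chi=\chi^*$ on a dense set, and hence everywhere.

Thus $\omega$ has density $\mathbb P(\omega>x)/\mu$, which forces $\mathbb P(\omega>x)=e^{-x/\mu}$. ∎

Formula (7) with $c=1$ also applies to the SEI model with uniform rates, taking $\omega=L+\xi$. There $P_1=\frac12$, while $m_1>\frac1{2\alpha}+\frac1{2\beta}=\frac\mu2$. So the infector rule can lag for every finite $\alpha$. A latent period preserves the dating theorem but destroys this guarantee.

## 6 Related Work

**Sensors.** The friend rule is due to Christakis and Fowler [2] and builds on Feld's friendship paradox [9]. The dendrogram heuristics and the average infection time objective come from Shao et al. [1]. Du et al. [10] use records of earlier influenza infections to choose sensors. Kojaku et al. [11] show how tracing back to infectors favors people of high degree. Moore and Rogers [12] relate arrival times to non-backtracking centrality, through an approximation derived for tree-like networks. Theorems 3 and 4 are exact on every finite network, but only for SI dynamics.

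**Recovering the history of a tree.** Network archaeology estimates arrival orders from the shape of a growing tree [13, 14]. Minimax bounds and pointwise error bounds are known for uniform or preferential attachment [15, 16]. In those works the tree is unlabeled, and there is no general contact network with cycles around it. We observe a labeled tree inside an arbitrary known network, and the cycles are the source of the gain in accuracy. In a continuum setting, Rahman and Virág [17] recover the difference of two Busemann functions of the directed landscape from two geodesic trees.

**First-passage percolation.** The SI model is first-passage percolation with exponential weights. The closest electrical result that we know is that of Lyons, Pemantle and Peres [18]. They bound mean passage times from below by effective resistance, using the flow carried by the shortest path. Equation (2) is an identity for the whole tree, and Theorem 1 concerns conditional variances. Pemantle and Peres [19] prove a logarithmic lower bound on the variance in $\mathbb Z^2$ by conditioning on the order of infection. Our lower bound applies to every graph and every linear statistic, and it has a matching upper bound for bounded degrees.

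**Techniques.** Compensators of infection counts are a classical tool of epidemic inference [20], and Lemma 1 is a direct application of them. Mermin–Wagner perturbations have been used for random surfaces with hard constraints [21] and in first-passage percolation [22]. Harmonic depth is an instance of least squares ranking on a graph [23], with each transmission treated as a noisy comparison and each unused edge as a tie.

## 7 Conclusion

In SI and SEI epidemics with uniform rates on a network of bounded degree, a transmission tree determines the infection times up to a mean squared error given by effective resistance, and no better. In the SI model the times can be read from the offspring counts by solving one linear system. The identity behind that system gives the exact mean lead of friends, and shows that past infectors never lag.

Three questions remain open. The first is recovery, which is part of the SEIR model of [1]. With recovery, neighbors need not be infected at nearby times, and our upper bounds do not apply. The second is to find a closed-form estimator for the SEI model, since ours involves a conditional expectation under a log-concave law. The third is to determine what a dendrogram reveals about the time of the peak.
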